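\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\alphab}{\boldsymbol{\alpha}}
\newcommand{\deltab}{\boldsymbol{\delta}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\Lambdab}{\boldsymbol{\Lambda}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Exact Price of Learning the Optimal Sliding Window Weights in Dynamic Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Price of Learning Sliding Window Weights}
\institute{}
\maketitle

\begin{abstract}
Sliding window kernel density estimators follow a changing density by averaging over recent batches of data. Wang, Ding and Shahrampour computed their exact mean integrated squared error (MISE) for Gaussian batches and minimized it over the weights, but the minimizer depends on the unknown densities. We determine the cost of choosing the weights from the data, in any dimension and under arbitrary drift. Suppose that the window has $T$ batches and that the current batch has $n$ points from a density bounded by $L$. A quadratic program with observable coefficients then attains the optimal MISE up to $(4T+1)L/(n-1)$. When the past batches are large enough, this program has the minimax excess MISE among all estimators. For small bandwidths the excess is $(1+o(1))LT/n$, with the exact constant, and for long windows it saturates at a level that we find up to a constant factor. For Gaussian batches we also find the best constant that is valid for all window lengths, for every $n\ge3$.
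\end{abstract}

\section{Introduction}
Many data streams come from a distribution that changes over time, and a common way to follow it is to average kernel density estimators over a sliding window \cite{zhou,heinz,qahtan}. Two works study how the batches in the window should be weighted. TAKDE \cite{takde} minimizes an upper bound on the asymptotic mean integrated squared error. Wang, Ding and Shahrampour \cite{wds} compute the exact mean integrated squared error (MISE) for univariate Gaussian batches, in the spirit of \cite{marron}, and obtain the optimal weights from a quadratic program. The coefficients of that program contain the true means and variances, including those of the density being estimated. Its value is therefore a benchmark, and \cite{wds} does not address how closely an estimator can approach it.

Related questions have been studied in other settings. Mazzetto and Upfal \cite{mazzetto} find minimax rates for density estimation under known bounds on the drift. Rigollet and Tsybakov \cite{rt} match the best convex combination of $M$ fixed functions up to $4LM/n$, and prove a lower bound of the same order. They handle kernel estimators by splitting the sample, which changes the benchmark. In regression, Bellec \cite{bellec} and Peng \cite{peng} obtain optimal rates for aggregating affine estimators without splitting. The closest multi-sample work is that of Blanchard, Fermanian and Marienwald \cite{bfm}, who combine empirical means in a Hilbert space. Their benchmarks either use only means near the target or penalize distant ones, whereas the benchmark of \cite{wds} allows the biases of distant batches to cancel.

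In this work, we strengthen the theorem of \cite{wds} to a guarantee for weights computed from the data, with no Gaussian assumption and no restriction on the drift. Our main result identifies the smallest possible excess over the benchmark. We obtain its exact asymptotic constant, where the aggregation results above give rates, and its order for arbitrarily long windows. As a consequence we locate the window length beyond which the benchmark cannot be reached. For the Gaussian model of \cite{wds}, we obtain an exact finite-sample constant.

\section{Problem Formulation and Algorithm}
The window contains $T\ge2$ independent batches. Batch $i$ consists of $n_i$ independent points $x^{(i)}_1,\dots,x^{(i)}_{n_i}$ from a density $p_i$ on $\R^d$. Batch $T$ is the current one. We write $p=p_T$, $n=n_T\ge2$ and $X_l=x_l^{(T)}$, and we let $N=\min_{i<T}n_i$. Norms and inner products of functions are those of $L^2(\R^d)$.

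\vspace{.2cm}\noindent
{\bf Sliding Window Estimator:} Let $\phi_s$ be the density of $\mathcal N(0,s^2I_d)$, let $K=\phi_\sigma$, and write $Kf$ for the convolution $K*f$. For $\alphab$ in the simplex $\mathcal S=\{\alphab\in\R^T:\alpha_i\ge0,\ \sum_i\alpha_i=1\}$, set
\[
\hat h_{\alphab}=\sum_{i=1}^T\alpha_i\hat p_i,\qquad \hat p_i(x)=\frac1{n_i}\sum_{l=1}^{n_i}K(x-x_l^{(i)}).
\]

\noindent
{\bf Optimal MISE:} Let $\MISE(\hat h)=\E\|\hat h-p\|^2$. For $p\in L^2$, the usual decomposition into bias and variance gives
\begin{equation}\label{eq:mise}
\MISE(\hat h_{\alphab})=\Big\|\sum_{i=1}^T\alpha_iKp_i-p\Big\|^2+\sum_{i=1}^T\frac{\alpha_i^2}{n_i}\big(\|K\|^2-\|Kp_i\|^2\big),
\end{equation}
where $\|K\|^2=(4\pi)^{-d/2}\sigma^{-d}$. For univariate Gaussian $p_i$, this is the formula $\alphab^\top\Lambdab\alphab-2\thetab^\top\alphab+\|p\|^2$ of \cite[Theorem~1]{wds}. The benchmark is
\[
\OPT=\min_{\alphab\in\mathcal S}\MISE(\hat h_{\alphab}).
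\]

\noindent
{\bf Data-Driven Weights:} Following least squares cross-validation \cite{rudemo,bowman}, we replace $\Lambdab$ and $\thetab$ by the unbiased estimates
\begin{gather*}
\hat\Lambda_{ij}=\ip{\hat p_i}{\hat p_j}=\frac1{n_in_j}\sum_{l,l'}\phi_{\sqrt2\sigma}(x_l^{(i)}-x_{l'}^{(j)}),\\
\hat\theta_i=\frac1n\sum_{l}\hat p_i(X_l)\quad(i<T),\qquad
\hat\theta_T=\frac1{n(n-1)}\sum_{l\ne l'}K(X_l-X_{l'}).
\end{gather*}
The estimator is $\hat h_{\rm cv}=\hat h_{\hat\alphab}$, where $\hat\alphab$ is a measurable solution of the convex program
\begin{equation}\label{eq:qp}
\min_{\alphab\in\mathcal S}\ \alphab^\top\hat\Lambdab\alphab-2\hat\thetab^\top\alphab .
\end{equation}
It is a probability density, and it has no tuning parameter other than $T$ and $\sigma$.

\vspace{.2cm}\noindent
{\bf Regret:} Given $L>0$, the bandwidth and the batch sizes, define
\[
\Reg(\hat h)=\sup_{p_1,\dots,p_T:\ p_T\le L}\big\{\MISE(\hat h)-\OPT\big\},\qquad \Reg^*=\inf_{\hat h}\Reg(\hat h).
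\]
The past densities are unrestricted. The infimum is over all estimators, including those that know $L$ and are not of sliding window form. The bandwidth enters the results through
\[
D=\frac1{L\sigma^d},
\]
the number of cubes of side $\sigma$ that a density of height $L$ occupies.

\section{Theoretical Result: The Price of the Optimal Weights}
The main theorem shows that \eqref{eq:qp} attains the optimal MISE up to an explicit remainder, and that no estimator has a smaller remainder.

\begin{theorem}\label{the:main}
Fix $d\ge1$. There are $c,C>0$, depending only on $d$, such that the following statements hold.
\begin{enumerate}
\item[(a)] For all $L,\sigma>0$, $T\ge2$, $n\ge2$ and all past batch sizes,
\[
\Reg(\hat h_{\rm cv})\le\frac{(4T+1)L}{n-1}.
\]
\item[(b)] Let $T\ge3$, $1\le D\le n$ and $\psi=\min\{T,\ D\log^{d/2}(en/D)\}$. If $NT\psi\ge CnD$, then
\[
c\,\frac{L\psi}n\le\Reg^*\le\Reg(\hat h_{\rm cv})\le C\,\frac{L\psi}n .
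\]
\item[(c)] Consider any sequence of problems with $T\ge3$, $D\le n$ and $T/D\to0$, where $T$ may be bounded or unbounded. If $NT^2/(nD)\to\infty$, then
\[
\Reg^*=(1+o(1))\frac{LT}n\qquad\text{and}\qquad \Reg(\hat h_{\rm cv})=(1+o(1))\frac{LT}n .
\]
\end{enumerate}
The upper bounds in (b) and (c) hold without any condition on $N$.
\end{theorem}

All proofs are in the Appendix. The constant in (c) is $T$, although the simplex has dimension $T-1$. Each of the $T-2$ directions among the past batches costs $L/n$, and the weight of the current batch costs $2L/n$. This factor two is the counterpart of the cost of estimating a James--Stein shrinkage factor \cite{efron}. Part (b) shows that the price stops growing at $T\asymp D\log^{d/2}(en/D)$.

The conditions on $N$ ensure that the sampling noise of the past batches does not hide the regret. Equal batch sizes satisfy them in (b) when $T$ exceeds a constant multiple of $\sqrt D$, and in (c) when $T/\sqrt D\to\infty$. The scale $\sqrt D$ is also where the benchmark ceases to be attainable in relative terms.

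\begin{corollary}\label{cor:threshold}
Suppose that all batches have size $n$, all densities are bounded by $L$, $D\le n$ and $D\to\infty$. Then, uniformly over the densities,
\[
\MISE(\hat h_{\rm cv})\le\big(1+O(T^2/D)\big)\,\OPT .
\]
If $T^2/D\to\infty$, the worst-case value of $\MISE(\hat h)/\OPT$ tends to infinity for every sequence of estimators.
\end{corollary}

In the Gaussian model of \cite{wds}, the remainder can be made independent of $T$ and $\sigma$. Let $d=1$ and $n\ge3$, let $\bar X$ be the mean of the current batch, and put $S^2=\sum_l(X_l-\bar X)^2$ and $r^2=(1+1/n)S^2$. With $\mathrm B$ the beta function, define
\[
\hat q(x)=\frac{\big(1+(x-\bar X)^2/r^2\big)^{-(n-1)/2}}{r\,\mathrm B(\frac12,\frac n2-1)},\qquad
c_n=\frac1{2\sqrt\pi}-\sqrt{\frac n{2\pi(n+1)}}\ \frac{\mathrm B(\frac12,n-\frac32)}{\mathrm B(\frac12,\frac n2-1)} .
\]
For example, $c_3\approx0.109$, and $c_n\sim7/(16\sqrt\pi\,n)$ as $n\to\infty$. Let $\hat h_{\rm G}$ be the sliding window estimator obtained from \eqref{eq:qp} with each $\hat\theta_i$ replaced by $\ip{\hat p_i}{\hat q}$.

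\begin{theorem}\label{the:gauss}
If $p=\phi_\gamma(\cdot-\mu)$ and $n\ge3$, then for every $T$, every $\sigma$ and all past densities,
\[
\MISE(\hat h_{\rm G})\le\OPT+c_n/\gamma .
\]
Conversely, fix $\sigma>0$ and $c<c_n$. For all sufficiently large $T$ and any past batch sizes, no estimator satisfies $\MISE(\hat h)\le\OPT+c/\gamma$ for all Gaussian $p_1,\dots,p_T$.
\end{theorem}

The Student density $\hat q$ comes from the classical invariance method \cite{kiefer}; see \cite{kms} for location families under the same loss. Its own MISE is $c_n/\gamma$. Thus, for long Gaussian windows, the worst-case price of the weights equals the full risk of estimating $p$ from the current batch alone.

\section{Conclusion}
The optimal weights of \cite{wds} can be replaced by the solution of an observable quadratic program, for any bounded current density and any drift. Under the conditions of Theorem~\ref{the:main}, the resulting excess MISE has the minimax order, and it has the minimax constant when $T=o(D)$. Two cases are not settled here. For equal batch sizes and $T=o(\sqrt D)$ we prove only upper bounds. For growing $T$, the lower bounds in Theorem~\ref{the:main} use past densities that exceed $L$, so the regret may be smaller if the past is bounded as well.

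\section{Appendix: Proofs}
We first state two standard tools. The first is Talagrand's inequality, in the two-sided form of \cite{klein}, applied to the norm of a Hilbert space.

\begin{lemma}\label{le:tal}
Let $Y_1,\dots,Y_n$ be i.i.d.\ centered elements of a separable Hilbert space, with $\|Y_l\|\le B$ and $\E\ip{Y_l}f^2\le L\|f\|^2$ for all $f$. Then $Z=\|n^{-1}\sum_lY_l\|$ satisfies, for an absolute constant $c>0$ and all $x>0$,
\[
\Pr(|Z-\E Z|\ge x)\le2\exp\Big(-\frac{cnx^2}{L+B\,\E Z+Bx}\Big).
\]
\end{lemma}

The second is the van Trees inequality \cite{gill}. The \emph{cosine prior} on $[b_0-\beta,b_0+\beta]$ has density $\beta^{-1}\cos^2(\pi(b-b_0)/(2\beta))$.

\begin{lemma}\label{le:vt}
Let $b$ have this prior. Suppose that the density of the data is continuously differentiable in $b$, with bounded score and Fisher information at most $I$. Then every estimator satisfies $\E(\hat b-b)^2\ge(I+\pi^2/\beta^2)^{-1}$.
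\end{lemma}

\subsection{Upper Bounds in Theorem~\ref{the:main}}
We condition on the past batches throughout. All bounds are uniform in their values and in $p\le L$. Put $\ell=L/(n-1)$ and
\[
\nu(f)=\frac1n\sum_lf(X_l)-\ip fp,\qquad Y_l=K(\cdot-X_l)-Kp,\qquad \zeta=\frac1n\sum_lY_l .
\]
Then $\hat p_T=Kp+\zeta$ and $v:=\E\|\zeta\|^2=(\|K\|^2-\|Kp\|^2)/n>0$. Let $U$ be the average over $l\ne l'$ of $\bar K(X_l,X_{l'})$, where
\[
\bar K(x,y)=K(x-y)-Kp(x)-Kp(y)+\ip{Kp}p .
\]

\begin{lemma}\label{le:mom}
For $f\in L^2$, both $\E\nu(f)^2$ and $\E\ip\zeta f^2$ are at most $\ell\|f\|^2$, and $\E[U\nu(f)]=0$. Moreover, $\E U^2\le2\ell v$ and $\Var\|\zeta\|^2\le2\ell v$.
\end{lemma}
\begin{proof}
The first two bounds follow from $p\le L$, $\ip\zeta f=\nu(Kf)$ and $\|Kf\|\le\|f\|$. In the same way, $\E\ip{Y_1}f^2\le L\|f\|^2$. The kernel $\bar K$ is centered in each variable, so $U$ is orthogonal to linear statistics, and
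\[
\E U^2=\frac{2\,\E\bar K(X_1,X_2)^2}{n(n-1)}\le\frac{2\,\E Y_1(X_2)^2}{n(n-1)}\le\frac{2L\,\E\|Y_1\|^2}{n(n-1)}=2\ell v .
\]
Since $\|Y_1\|^2=\|K\|^2-\|Kp\|^2-2\ip{Y_1}{Kp}$ and $\|Kp\|^2\le L$, we have $\Var\|Y_1\|^2\le4Lnv$. Also $\E\ip{Y_1}{Y_2}^2\le Lnv$. Therefore
\begin{equation}\label{eq:var}
\Var\|\zeta\|^2=\frac{\Var\|Y_1\|^2}{n^3}+\frac{2(n-1)}{n^3}\E\ip{Y_1}{Y_2}^2
\end{equation}
is at most $2Lv(n+1)/n^2\le2\ell v$. \qed
\end{proof}

Let $\alphab^\circ$ minimize $\|\hat h_{\alphab}-p\|^2$ over $\mathcal S$, and let $\mathcal E=\|\hat h_{\rm cv}-p\|^2-\|\hat h_{\alphab^\circ}-p\|^2$. The unconditional mean of the subtracted term is at most $\OPT$, so it suffices to bound $\E\mathcal E$. Put $\deltab=\hat\alphab-\alphab^\circ$. By first-order optimality, the objective of \eqref{eq:qp} at $\alphab^\circ$ exceeds its minimum by at least $\|\sum_i\delta_i\hat p_i\|^2$. Rearranging gives
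\begin{equation}\label{eq:basic0}
\mathcal E\le2\sum_i\delta_i\big(\hat\theta_i-\ip{\hat p_i}p\big)-\Big\|\sum_i\delta_i\hat p_i\Big\|^2 .
\end{equation}
Set $g_i=\hat p_i$ for $i<T$ and $g_T=Kp$. The difference $\hat\theta_i-\ip{\hat p_i}p$ equals $\nu(g_i)$ for $i<T$, and $\nu(g_T)+U$ for $i=T$. With $f=\sum_i\delta_ig_i$ and $a=\delta_T\in[-1,1]$, we obtain
\begin{equation}\label{eq:basic}
\mathcal E\le2\nu(f)+2aU-\|f+a\zeta\|^2=\mathcal E_1+\mathcal E_2,
\end{equation}
where $\mathcal E_1=2\nu(f)-2a\ip\zeta f-\|f\|^2$ and $\mathcal E_2=2aU-a^2\|\zeta\|^2$. Because $\sum_i\delta_i=0$, the function $f$ lies in the nonrandom space $\mathcal F=\mathrm{span}\{g_i-g_1:i\le T\}$, of dimension at most $T-1$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$. For a nonrandom subspace $\mathcal V$, let $|\nu|_{\mathcal V}$ be the norm of the restriction of $\nu$ to $\mathcal V$. Summing Lemma~\ref{le:mom} over an orthonormal basis gives
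\[
\E|\nu|_{\mathcal V}^2\le\ell\dim\mathcal V,\qquad \E\|\Pi\zeta\|^2\le\ell(T-1).
\]

\noindent
{\bf Part (a):} We have $\mathcal E_1\le(|\nu|_{\mathcal F}+\|\Pi\zeta\|)^2$, so $\E\mathcal E_1\le4(T-1)\ell$. Since $|a|\le1$,
\[
\mathcal E_2\le\frac{2U^2}v+\Big(\frac v2-\|\zeta\|^2\Big)_+\le\frac{2U^2}v+\frac{(\|\zeta\|^2-v)^2}{2v}.
\]
Lemma~\ref{le:mom} gives $\E\mathcal E_2\le5\ell$, which proves (a).

\vspace{.2cm}\noindent
{\bf Part (b):} In view of (a) and $\E\mathcal E_2\le5\ell$, it remains to show that $\E\mathcal E_1\le C(LD/n)\log^{d/2}(en/D)$. Let $\tilde\nu(\omega)$ be the centered empirical characteristic function of the current batch, so that $\E|\tilde\nu(\omega)|^2\le1/n$. Define $\Omega>0$ by $\sigma^2\Omega^2=4\log(en/D)$, and put
\[
Z_1^2=\int_{|\omega|\le\Omega}|\tilde\nu|^2d\omega,\qquad Z_2^2=\int_{|\omega|>\Omega}e^{-\sigma^2|\omega|^2/2}|\tilde\nu|^2d\omega .
\]
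Then
\[
\E Z_1^2\le C\frac{LD}n\log^{d/2}\frac{en}D,\qquad \E Z_2^2\le\frac{Ce^{-\sigma^2\Omega^2/4}}{n\sigma^d}\le CL\frac{D^2}{n^2}.
\]
There are probability measures $P,P^\circ$ with $f=K*(P-P^\circ)$ and $K*P^\circ=f^\circ:=\sum_i\alpha^\circ_ig_i$. Since $\phi_\sigma\le2^{d/2}\phi_{\sqrt2\sigma}$,
\[
\|\phi_{\sigma/\sqrt2}*P\|^2=\iint\phi_\sigma(x-y)\,dP(x)\,dP(y)\le2^{d/2}\|K*P\|^2,
\]
and likewise for $P^\circ$. Fourier inversion, followed by Cauchy--Schwarz on each of the two frequency ranges, now gives
\[
|\nu(f-aKf)|\le CZ_1\|f\|+CZ_2\big(\|f\|+\|f^\circ\|\big).
\]
Hence $\mathcal E_1\le C(Z_1^2+Z_2^2+Z_2\|f^\circ\|)$. By the choice of $\alphab^\circ$,
\[
\|f^\circ\|\le\|\hat p_T-p\|+\|p\|+\|\zeta\|\le2\|p\|+2\|\zeta\| .
\]
As $v\le LD/n\le L$, this gives $\E\|f^\circ\|^2\le16L$. Thus $\E[Z_2\|f^\circ\|]\le CLD/n$, and the claim follows.

\vspace{.2cm}\noindent
{\bf Part (c):} Fix $\varepsilon\in(0,1)$. Let $\mathcal V=\mathrm{span}\{g_i-g_1:i<T\}$, of dimension at most $T-2$, and let $g^\perp$ be the component of $g_T-g_1$ orthogonal to $\mathcal V$. Then $f=w+ag^\perp$ with $w\in\mathcal V$. From $2|a\ip\zeta f|\le\varepsilon\|f\|^2+a^2\|\Pi\zeta\|^2/\varepsilon$ we get
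\[
\|f+a\zeta\|^2\ge(1-\varepsilon)\big(\|w\|^2+a^2(\|g^\perp\|^2+v)\big)-H,
\]
where $H=\big((1-\varepsilon)v-\|\zeta\|^2+\|\Pi\zeta\|^2/\varepsilon\big)_+$. Inserting this into \eqref{eq:basic} and maximizing over $w$ and $a$ yields
\[
\mathcal E\le\frac1{1-\varepsilon}\Big(|\nu|_{\mathcal V}^2+\frac{(\nu(g^\perp)+U)^2}{\|g^\perp\|^2+v}\Big)+H .
\]
By Lemma~\ref{le:mom}, the two terms in parentheses have means at most $(T-2)\ell$ and $2\ell$.

It remains to show that $\E H=o(\ell)$. Since $D\to\infty$, we have $nv\sim\|K\|^2\asymp LD$. Lemma~\ref{le:mom} and $T=o(D)$ give $\E\|\zeta\|=(1-o(1))\sqrt v$ and $\E\|\Pi\zeta\|=o(\sqrt v)$. So $H>0$ requires $\|\zeta\|$ or $\|\Pi\zeta\|$ to deviate from its mean by at least $c_\varepsilon\sqrt v$. Apply Lemma~\ref{le:tal} to $Y_l$ and to $\Pi Y_l$, with $B=2\|K\|\le C\sqrt{nv}$. Eventually,
\[
\Pr(H>0)\le4\exp\big(-c'_\varepsilon\min\{D,\sqrt n\}\big)\le4e^{-c'_\varepsilon\sqrt D}.
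\]
Also $H\le v+\|\zeta\|^2/\varepsilon$, so $\E H^2\le C_\varepsilon v^2$. By Cauchy--Schwarz, $\E H\le C_\varepsilon\ell De^{-c'_\varepsilon\sqrt D/2}=o(\ell)$. Letting $\varepsilon\to0$ proves the upper bound in (c). \qed

\subsection{Lower Bound in Theorem~\ref{the:main}(b), and Corollary~\ref{cor:threshold}}
By rescaling space, we may take $L=1$ and $D=\sigma^{-d}$ in the lower bounds. In each construction the past densities are fixed and only $p$ varies. The past batches then act as independent randomization, which cannot lower a Bayes risk.

\begin{lemma}\label{le:cube}
Let $q$ be a bounded density. Let $e_1,\dots,e_k$ have integral zero and Gram matrix at least $\tau I_k$, with each $|e_j|$ bounded by a multiple of $q$. Suppose that $p_b=q+\sum_jb_je_j$ satisfies $p_b\ge q/2$ and $\int e_j^2/p_b\le I$ for all $j$ and all $b\in[-\beta,\beta]^k$. Then every estimator based on $n$ points from $p_b$ satisfies
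\[
\sup_b\E\|\hat h-p_b\|^2\ge\frac{\tau k}{nI+\pi^2/\beta^2}.
\]
\end{lemma}
\begin{proof}
Project $\hat h$ onto $q+\mathrm{span}\{e_j\}$ and let $\hat b$ be the coefficients of the projection. Then $\|\hat h-p_b\|^2\ge\tau|\hat b-b|^2$. Give the $b_j$ independent cosine priors and apply Lemma~\ref{le:vt} to each of them, conditionally on the others. \qed
\end{proof}

Take integers $M,J\ge1$ with $M\le D$ and $2MJ\le T-1$. We use $M$ distant Gaussian bumps, each carrying $J$ oscillations. Put $s=2M^{-1/d}\ge2\sigma$. Choose distinct $z_1,\dots,z_J\in\{1,\dots,\lceil J^{1/d}\rceil\}^d$ and set $\omega_j=C_0z_j/s$. For centers $y_1,\dots,y_M$, define
\[
q(x)=\frac1M\sum_{m=1}^M\phi_s(x-y_m),\qquad e_{mj}(x)=\frac1M\phi_s(x-y_m)\sin\big(\omega_j\cdot(x-y_m)\big).
\]
Within one bump,
\[
\ip{e_{mj}}{e_{mj'}}=\frac{\|\phi_s\|^2}{2M^2}\Big(e^{-C_0^2|z_j-z_{j'}|^2/4}-e^{-C_0^2|z_j+z_{j'}|^2/4}\Big).
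\]
Choose $C_0$ so that $\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-C_0^2|z|^2/4}\le1/4$. By diagonal dominance, the eigenvalues of this block are at least $\|\phi_s\|^2/(4M^2)$. If the centers are far enough apart, the whole Gram matrix is at least $(c/M)I_{MJ}$, and $q\le2\phi_s(0)/M\le2/5$.

Let $s_1^2=s^2-\sigma^2$ and consider the densities
\[
u^\pm_{mj}(x)=\phi_{s_1}(x-y_m)\Big(1\pm\sin\big((s/s_1)^2\omega_j\cdot(x-y_m)\big)\Big).
\]
Completing the square gives $Ku^\pm_{mj}=\phi_s(\cdot-y_m)\pm\rho_jMe_{mj}$, where
\[
\rho_j=\exp\Big(-\frac{s^2\sigma^2|\omega_j|^2}{2s_1^2}\Big)\ge\rho:=\exp\big(-C_1(MJ/D)^{2/d}\big)
\]
for a constant $C_1=C_1(d)$. Assign each $u^\pm_{mj}$ to $\lfloor(T-1)/(2MJ)\rfloor$ past batches, and assign $u_{11}^+$ to any that remain. Take $\beta=\rho/(2J)$. Then $q/2\le p_b\le3q/2\le1$ and $\int e_{mj}^2/p_b\le2/M$. Moreover,
\[
p_b=\sum_{m,j,\pm}\frac{1\pm Jb_{mj}/\rho_j}{2MJ}\,Ku^\pm_{mj}.
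\]
Splitting these weights equally among the assigned batches gives an unbiased estimator whose weights are all at most $5/T$. By \eqref{eq:mise} and Lemma~\ref{le:cube}, for every $\hat h$,
\begin{equation}\label{eq:lb}
\sup_b\OPT\le\frac{5D}{TN},\qquad \sup_b\MISE(\hat h)\ge\frac{cMJ}{n+MJ^2\rho^{-2}} .
\end{equation}

\noindent
{\bf Part (b):} Let $M=\min\{\lfloor D\rfloor,\lfloor(T-1)/2\rfloor\}$ and $J=\max\{1,\lfloor c_0\psi/M\rfloor\}$, where $c_0\in(0,1/3]$ satisfies $2C_1c_0^{2/d}\le1/2$. Then $2MJ\le T-1$ and $MJ\ge c_0\psi/2$. We claim that $MJ^2\rho^{-2}\le Cn$. If $J=1$, this follows from $M\le D\le n$. If $J\ge2$, then $M<T/4$, which forces $M=\lfloor D\rfloor$. With $x=\log(en/D)$ we then have $MJ\le c_0Dx^{d/2}$, so
\[
MJ^2\rho^{-2}\le CDx^de^{x/2}\le C'De^x=C'en .
\]
Thus \eqref{eq:lb} gives $\Reg^*\ge c\psi/n-5D/(TN)$. The condition on $N$ completes the proof. \qed

\vspace{.2cm}\noindent
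{\bf Corollary~\ref{cor:threshold}:} The variance term in \eqref{eq:mise} gives $\OPT\ge L((4\pi)^{-d/2}D-1)/(nT)$, so the upper bound follows from Theorem~\ref{the:main}(a). For the lower bound, again with $L=1$, use $M=1$ and $J=\min\{\lfloor\sqrt D\rfloor,\lfloor(T-1)/2\rfloor\}$. Now $s_1^2\ge3$, so the past densities are also bounded by $1$, and $J^2\rho^{-2}\le Cn$. By \eqref{eq:lb}, the worst-case ratio is at least $cT\min\{T,\sqrt D\}/D$, which tends to infinity. \qed

\subsection{Lower Bound in Theorem~\ref{the:main}(c)}
Passing to subsequences, we may assume that $T\to\infty$ or that $T$ is constant. In both cases $n\ge D\to\infty$.

\vspace{.2cm}\noindent
{\bf Growing Windows:} Fix an integer $m\ge2$ and $\varepsilon\in(0,1/2)$, and put $M=m\lfloor(T-1)/m\rfloor$. Let $p_1,\dots,p_M$ be uniform on disjoint cubes of volume $(1+\varepsilon)/M$, and fix the other past densities arbitrarily. Put $G_i=Kp_i$ and $q=M^{-1}\sum_{i\le M}G_i\le1/(1+\varepsilon)$. Since $M=o(D)$, the side of the cubes divided by $\sigma$ tends to infinity, so $\|G_i\|^2\sim M/(1+\varepsilon)$. Place the cubes so far apart that the Gram matrix of the $G_i$ is at least $(1-o(1))M(1+\varepsilon)^{-1}I_M$.

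Split $\{1,\dots,M\}$ into groups of size $m$. For each group choose $m-1$ orthonormal vectors $z^j\in\R^M$ that are supported on it and sum to zero. Let $e_j=M^{-1/2}\sum_iz^j_iG_i$ and $\beta=\varepsilon/\sqrt{mM}$. Then $p_b=\sum_iw_iG_i$ with $\sum_iw_i=1$ and $|Mw_i-1|\le\varepsilon$. Hence $p_b\le1$ and $\OPT\le2D/(MN)=o(T/n)$. By Cauchy--Schwarz,
\[
\int\frac{e_j^2}{p_b}\le\sum_i\frac{(z^j_i)^2}{Mw_i}\le\frac1{1-\varepsilon}.
\]
Since $\beta^{-2}=o(n)$, Lemma~\ref{le:cube} gives
\[
\liminf\frac nT\Reg^*\ge\Big(1-\frac1m\Big)\frac{1-\varepsilon}{1+\varepsilon}.
\]
Let $m\to\infty$ and $\varepsilon\to0$.

\vspace{.2cm}\noindent
{\bf Fixed Windows:} We perturb a nearly flat density in $T-2$ directions spanned by the past batches. We also add a rough perturbation of unknown strength, which determines the weight that the current batch should receive. Fix $A\ge1$ and $\varepsilon\in(0,1/10)$. The constants in $O(\varepsilon)$ depend only on $A,T,d$. Other constants, and the rates in $o(1)$, may also depend on $\varepsilon$.

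\smallskip\noindent
\emph{Step 1: the past densities.} Let $Q=[0,1]^d$. Choose a smooth positive density $u$, proportional to $e^{-|x|}$ for large $|x|$, such that
\[
u\le1-\varepsilon,\qquad u\ge1-2\varepsilon\ \text{ on }Q,\qquad \int_{Q^c}\frac{(\Delta u)^2}u\le\varepsilon\|\Delta u\|^2 .
\]
To construct $u$, start from a smooth positive density with such tails that equals its maximum $1-3\varepsilon/2$ on $Q$. Then add a smooth function that is supported in $Q$, has integral zero, is bounded by $\varepsilon/2$, and has a Laplacian of sufficiently large norm.

Every derivative of $u$ is bounded by a multiple of $u$. In particular, $u(x+y)\le e^{C|y|}u(x)$, and Taylor's formula gives $Ku=u+\sigma^2\Delta u/2+O(\sigma^3u)$ uniformly on $\R^d$. Set
\[
f_1=\frac{2(Ku-u)}{\sigma^2\|\Delta u\|}=\frac{\Delta u}{\|\Delta u\|}+O(\sigma u).
\]
If $T\ge4$, also fix smooth orthonormal functions $f_2,\dots,f_{T-2}$ that are supported in $Q$, have integral zero and are orthogonal to $\Delta u$. Put $q=Ku$ and $F_i=Kf_i$. Then $F_i=f_i+O(\sigma u)$, and for small $\sigma$,
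\begin{equation}\label{eq:F}
|F_i|\le Cq,\qquad \ip{F_i}{F_j}\to\mathbf 1_{\{i=j\}},\qquad \int F_i^2/q\le1+O(\varepsilon).
\end{equation}
The $T-1$ past densities are $u+\sum_iz_if_i$, where $z$ runs over the vertices of a small fixed simplex in $\R^{T-2}$ with the origin in its interior. Convex combinations of the smoothed past densities therefore include $q+\sum_iz_iF_i$ for all $z$ in a fixed neighborhood of $0$. By the choice of $f_1$, the smoothing bias of $q$ lies along one of these directions:
\begin{equation}\label{eq:bias}
Kq-q=\tfrac12\sigma^2\|\Delta u\|\,F_1 .
\end{equation}

\noindent
\emph{Step 2: the rough directions.} Place $\lfloor1/(R\sigma)\rfloor^d$ disjoint cubes of side $R\sigma$ in $Q$. On each cube take the normalized sine and cosine of $2\pi k\cdot x/(R\sigma)$, extended by zero, for one $k$ from each pair $\pm k\in\mathbb Z^d$ with $0<|k|\le R_0R$. Call these functions $e_j$. They are orthonormal and have integral zero. Let $\lambda_j=\ip{Ke_j}{e_j}\in(0,1]$.

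Convolution with $K$ multiplies the untruncated sine or cosine by $e^{-2\pi^2|k|^2/R^2}$. For $e_j$ supported on the cube $Q'$, the number $\lambda_j$ differs from this factor by at most
\[
\frac2{|Q'|}\int_{Q'}\int_{(Q')^c}K(x-y)\,dy\,dx\le\frac{C_d}R .
\]
Since $\int e^{-4\pi^2|y|^2}dy=(4\pi)^{-d/2}$, a Riemann sum shows that we can fix $R_0$, and then $R$, so that for small $\sigma$,
\begin{equation}\label{eq:lambda}
(1-\varepsilon)\|K\|^2\le\sum_j\lambda_j^2\le(1+\varepsilon)\|K\|^2 .
\end{equation}
There are at most $CD$ functions $e_j$, and $\sum_j|e_j|\le C\sqrt D$ everywhere.

\smallskip\noindent
\emph{Step 3: the prior.} Let $m=1+1/\varepsilon$, and let $\eta$ have density proportional to $(m-x^2)^{(m-3)/2}$ on $[-\sqrt m,\sqrt m]$. Integration by parts gives the Stein identity (cf.\ \cite{stein})
\begin{equation}\label{eq:stein}
\E[\eta g(\eta)]=\E[\kappa(\eta)g'(\eta)],\qquad \kappa(x)=\frac{m-x^2}{m-1}\in[0,1+\varepsilon],
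\end{equation}
for continuously differentiable $g$. In particular, $\E\eta=0$ and $\E\eta^2=1$. Draw independently copies $\eta_j$ of $\eta$, coefficients $b_i$ from the cosine prior on $[-A/\sqrt n,A/\sqrt n]$, and $t$ from the cosine prior on $[A,3A]$. Set
\[
a=\frac t{\|K\|},\qquad \xi_j=\sqrt{\frac{a\lambda_j}n}\,\eta_j,\qquad \xi=\sum_j\xi_je_j,\qquad p=q+\sum_{i=1}^{T-2}b_iF_i+\xi .
\]
We have $a\asymp D^{-1/2}$ and $\|\xi\|_\infty\le C\sqrt{aD/n}\le CD^{-1/4}$. Thus $p/q\to1$ uniformly in $x$ and in the parameters. Eventually $p$ is a density with $p\le1$, and $p\ge1-3\varepsilon$ on $Q$. From here on, expectations include the prior unless stated otherwise.

\smallskip\noindent
\emph{Step 4: the benchmark.} Give the current batch the weight $a$. By Step~1 and \eqref{eq:bias}, the remaining weight $1-a$ can be distributed so that the past batches contribute the mean $(1-a)q+\sum_ib_iF_i-a(Kq-q)$. The resulting estimator has bias $aK(p-q)-\xi$ and variance at most $a^2\|K\|^2/n+\|K\|^2/N$. Now
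\[
\E\big[a\ip{K(p-q)}\xi\big]=\frac{\E a^2}n\sum_j\lambda_j^2,\qquad \E\big[a^2\|p-q\|^2\big]\le\frac C{n\sqrt D}.
\]
Using \eqref{eq:lambda} and $nD/N\to0$, we conclude that
\begin{equation}\label{eq:opt}
n\,\E\,\OPT\le n\E\|\xi\|^2-\E t^2+O(\varepsilon)+o(1).
\end{equation}

\noindent
\emph{Step 5: the Bayes risk.} A bar denotes the posterior mean given $X=(X_1,\dots,X_n)$. The Bayes risk is $\E\|p-\bar p\|^2$. Since $|b_i|\le A/\sqrt n$ and $\E\ip{F_i}\xi^2\le\|F_i\|^2\,\E a/n=o(1/n)$, the cross term between $\sum_i(b_i-\bar b_i)F_i$ and $\xi-\bar\xi$ has mean $o(1/n)$. Apply Lemma~\ref{le:vt} to each $b_i$ conditionally on all other parameters, and use \eqref{eq:F}. This gives
\begin{equation}\label{eq:bayes}
n\E\|p-\bar p\|^2\ge\frac{T-2}{1+\pi^2/A^2}+n\E\|\xi\|^2-n\E\|\bar\xi\|^2-O(\varepsilon)-o(1).
\end{equation}

To bound $\bar\xi$, apply \eqref{eq:stein} to the likelihood $\mathcal L=\prod_lp(X_l)$ as a function of $\eta_j$. We obtain
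\[
\bar\xi_j=\E[a\,\kappa(\eta_j)W_j\mid X],\qquad W_j=\frac1n\sum_l\frac{\lambda_je_j(X_l)}{p(X_l)} .
\]
Given the parameters, $W=(W_j)_j$ is an average of $n$ i.i.d.\ centered vectors, each with squared length at most $CD$ and covariance at most twice the identity. By \eqref{eq:lambda}, the conditional mean of $|W|^2$ is at most a nonrandom number $w^2=(1+O(\varepsilon))\|K\|^2/n$. By the identity \eqref{eq:var}, applied to these vectors, its conditional variance is at most $C(D^2/n^3+D/n^2)=o(D^2/n^2)$. Hence
\[
\E(|W|-w)_+^2\le\E(|W|^2-w^2)_+=o(D/n).
\]
Jensen's inequality gives
\[
\|\bar\xi\|\le(1+\varepsilon)\E\big[a|W|\,\big|\,X\big]\le(1+\varepsilon)\bar aw+CD^{-1/2}\,\E\big[(|W|-w)_+\,\big|\,X\big].
\]
Squaring and taking expectations, we find that
\begin{equation}\label{eq:xibar}
n\E\|\bar\xi\|^2\le\E\bar t^{\,2}+O(\varepsilon)+o(1).
\end{equation}

\noindent
\emph{Step 6: the information about $t$.} The density of $X$ given $a$ is $\E_{b,\eta}\mathcal L$. By \eqref{eq:stein},
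\[
\partial_a\E_{b,\eta}\mathcal L=\sum_j\E_{b,\eta}\Big[\frac{\xi_j}{2a}\partial_{\xi_j}\mathcal L\Big]
=\sum_j\frac{\lambda_j}{2n}\E_{b,\eta}\big[\kappa(\eta_j)\partial^2_{\xi_j}\mathcal L\big]=\E_{b,\eta}[\mathcal LG],
\]
where
\[
G=\frac1{2n}\sum_{l\ne l'}\frac{\Gamma(X_l,X_{l'})}{p(X_l)p(X_{l'})},\qquad \Gamma(x,y)=\sum_j\kappa(\eta_j)\lambda_je_j(x)e_j(y).
\]
So the score for $a$ is $\E[G\mid X,a]$. Given all parameters, the kernel of $G$ is centered in each variable because $\int e_j=0$. The conditional second moment of $G$ is therefore
\[
\frac{n-1}{2n}\iint\frac{\Gamma(x,y)^2}{p(x)p(y)}\,dx\,dy\le\Big(\frac12+O(\varepsilon)\Big)\|K\|^2 .
\]
It follows that the Fisher information for $t=a\|K\|$ is at most $1/2+O(\varepsilon)$. By Lemma~\ref{le:vt},
\[
\E t^2-\E\bar t^{\,2}=\E(t-\bar t\,)^2\ge\frac1{1/2+\pi^2/A^2}-O(\varepsilon).
\]

Finally, $\Reg^*\ge\E\|p-\bar p\|^2-\E\,\OPT$. The terms $n\E\|\xi\|^2$ in \eqref{eq:opt} and \eqref{eq:bayes} cancel, and \eqref{eq:xibar} gives
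\[
\liminf n\Reg^*\ge\frac{T-2}{1+\pi^2/A^2}+\frac1{1/2+\pi^2/A^2}-O(\varepsilon).
\]
As $\varepsilon\to0$ and then $A\to\infty$, the right side tends to $T$. Theorem~\ref{the:main} follows. \qed

\subsection{Proof of Theorem~\ref{the:gauss}}
Inequality \eqref{eq:basic0} holds for any vector $\hat\thetab$. With $\hat\theta_i=\ip{\hat p_i}{\hat q}$ and $g=\sum_i\delta_i\hat p_i$, its right side is $2\ip{\hat q-p}g-\|g\|^2\le\|\hat q-p\|^2$. For the upper bound it therefore suffices to show that $\gamma\,\E\|\hat q-p\|^2=c_n$.

Under the improper prior $d\mu\,d\gamma/\gamma$, the pair $(\sqrt n(\mu-\bar X)/\gamma,\ S^2/\gamma^2)$ has posterior law $\mathcal N(0,1)\otimes\chi^2_{n-1}$, which is also its sampling law. The posterior mean of the loss $\gamma\|h-p\|^2$ is minimized at $h=\E[\gamma p\mid X]/\E[\gamma\mid X]$, and the minimum is
\begin{equation}\label{eq:post}
\frac1{2\sqrt\pi}-\frac{\|\E[\gamma p\mid X]\|^2}{\E[\gamma\mid X]} .
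\end{equation}
Weighting the posterior by $\gamma$ turns $\chi^2_{n-1}$ into $\chi^2_{n-2}$, so the minimizer is $\hat q$. Furthermore,
\[
\E[\gamma\mid X]=\frac{S\,\mathrm B(\frac12,\frac n2-1)}{\sqrt{2\pi}},\qquad
\|\hat q\|^2=\frac{\mathrm B(\frac12,n-\frac32)}{r\,\mathrm B(\frac12,\frac n2-1)^2},
\]
so \eqref{eq:post} equals $c_n$. The loss $\gamma\|\hat q-p\|^2$ is a function of the pair above. Its sampling mean thus equals its posterior mean $c_n$.

For the converse, restrict the prior to the set
\[
\Theta_A=\{(\mu,\gamma):|\mu|\le\sigma e^{2A},\ 2\sigma\le\gamma\le2\sigma e^A\}
\]
and normalize it. The new posterior is the old one conditioned on $\Theta_A$. In the coordinates $((\mu-\bar X)/S,\gamma/S)$, the old posterior is a fixed law on the upper half-plane, and \eqref{eq:post} is unchanged by this change of location and scale. As $A\to\infty$, the image of $\Theta_A$ in these coordinates contains any given compact subset of the half-plane with probability tending to one. Both $\gamma$ and $\gamma\|p\|=(\gamma/(2\sqrt\pi))^{1/2}$ are integrable under the old posterior, since $n\ge3$. By dominated convergence, \eqref{eq:post} for the new posterior tends to $c_n$ in probability. It is bounded, so the Bayes risk tends to $c_n$. Fix $A$ and $\varepsilon>0$ such that this Bayes risk exceeds $c+\varepsilon$.

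Choose a finite net of the compact set $\Theta_A$ such that every $(\mu,\gamma)\in\Theta_A$ has a net point $(\mu',\gamma')$ with $\gamma\|\phi_{\gamma'}(\cdot-\mu')-p\|^2\le\varepsilon/2$. For large $T$, we can assign to each net point $k\ge4\sigma e^A\|K\|^2/\varepsilon$ past batches drawn from $\mathcal N(\mu',\gamma'^2-\sigma^2)$, and draw the remaining batches from any fixed Gaussian. Equal weights on these $k$ batches give the mean $\phi_{\gamma'}(\cdot-\mu')$ and variance at most $\|K\|^2/k$. Hence $\gamma\,\OPT\le\varepsilon$ throughout $\Theta_A$. The law of the past does not depend on $(\mu,\gamma)$, so for every estimator the prior mean of $\gamma(\MISE(\hat h)-\OPT)$ exceeds $c$. \qed

\end{document}
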